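\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\snr}{\mathsf{snr}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Greedy Proof of the Coding Theorem for\\ Scalable Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scalable information bottleneck, a noisy observation is described in $T$ stages, and a hidden source is predicted under logarithmic loss after each stage. We give a short proof of the single-letter relevance-complexity region stated by Mahvari, Kobayashi and Zaidi. The code is built deterministically, from the last stage to the first, by repeating one greedy step. Its analysis needs only the weak law of large numbers, and uses no random codebook, method of types or soft covering. The same proof serves discrete and continuous sources. As examples, we recover the explicit regions for binary and scalar Gaussian sources.
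\end{abstract}

\section{Introduction}
The information bottleneck \cite{tishby} asks how much a rate-limited description of an observation $Y$ can reveal about a hidden variable $X$. The rate is called the complexity, and the resulting reduction in logarithmic loss is called the relevance.

We consider the scalable version, in which the description arrives in $T$ pieces and every initial segment has its own relevance target. The optimal tradeoff is stated by Mahvari, Kobayashi and Zaidi \cite[Theorem~1]{mkz}. They prove the converse, and for achievability they refer to the hierarchical random codes of Tian and Diggavi \cite{tian}.

We prove both directions without invoking any coding theorem. The converse is the textbook one, and the simplification lies in achievability. If a layered code is analyzed in the order of transmission, one must control the law of the observation given the codewords already chosen, and this is no longer a product law. We go in the opposite order. Each complete sequence of $T$ codewords is assigned the set of observations that it serves well. These sets are then merged greedily, one level of the code tree at a time. Every probability is taken under one fixed i.i.d.\ law, and every level loses probability at most $2^{-n\epsilon}$. We then derive the binary and Gaussian regions \cite[Propositions~2 and~3]{mkz} as examples.

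Successive refinement goes back to \cite{koshelev,equitz,rimoldi}. The closest proof that we know is the one-shot, two-stage argument of Matsuta and Uyematsu \cite{matsuta}. It expresses the failure probability of a random tree through nested powers of conditional expectations, and bounds these by two changes of measure and two uses of $(1-ab)^M\le 1-b+e^{-aM}$. Other short routes to lossy coding theorems use a stochastic encoder with a multivariate Jensen inequality \cite{yassaee}, soft covering \cite{song}, or Poisson processes \cite{li,li2}. Those methods reach network problems that we do not treat. For the present problem, the random ensemble and its whole analysis can be replaced by Lemma~\ref{lem:greedy} below.

The individual ingredients are classical. The lemma is a form of greedy set covering \cite{johnson,lovasz} and a covering counterpart of Feinstein's maximal code \cite{feinstein}. Maximal codes are used for the single-stage rate-distortion theorem in \cite[Ch.~7]{ck}. Averaging the loss over the hidden source is due to \cite{dobrushin}, and sending later bits early is the usual rate transfer \cite{effros}. A backward recursion over stages appears, with random codebooks, in \cite{merhav}. Our contribution is to notice that the greedy step can be applied to its own output, so that it alone builds the whole $T$-stage code.

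Our notation is as follows. Logarithms are binary, $[T]=\{1,\dots,T\}$, and $U^t=(U_1,\dots,U_t)$, with $U^0$ empty. Bold letters denote blocks of length $n$. Thus $\bu^t=(\bu_1,\dots,\bu_t)$ consists of $t$ blocks, and $u^t_i$ lists their $i$th letters. We write $p$ for mass functions and densities, and $X-Y-U$ for a Markov chain. The binary entropy function is $h_2$, its inverse takes values in $[0,1/2]$, and $a\star b=a(1-b)+b(1-a)$.

\section{Problem Formulation}
Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)$, with $H(X)$ finite. The pair is either discrete, as in \cite{mkz}, or real-valued with a density. In the second case, $H(X)$ is the differential entropy and distributions on $\mathcal X$ are given by densities. An $(n,R_1,\dots,R_T)$ code specifies, for each $t\in[T]$,
\begin{itemize}
\item a message $V_t$, which is a function of $\bY=(Y_1,\dots,Y_n)$ taking at most $2^{nR_t}$ values;
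\item distributions $\hat X_{t,1},\dots,\hat X_{t,n}$ on $\mathcal X$, which are functions of $V^t$.
\end{itemize}
The logarithmic loss of stage $t$ is $D_t=-\frac1n\sum_i\EE\log\hat X_{t,i}(X_i)$, and its relevance is
\begin{equation}\label{eq:rel}
H(X)-D_t=\frac1n\sum_{i=1}^n\EE\log\frac{\hat X_{t,i}(X_i)}{p(X_i)}.
\end{equation}
A tuple $(R_1,\dots,R_T,\Delta_1,\dots,\Delta_T)$ with nonnegative rates is \emph{achievable} if, for every $\delta>0$, there are $(n,R_1+\delta,\dots,R_T+\delta)$ codes with arbitrarily large $n$ and relevance at least $\Delta_t-\delta$ at every stage $t$. The achievable tuples form a closed set, the \emph{relevance-complexity region}. We abbreviate $S_t=R_1+\dots+R_t$.

\section{Relevance-Complexity Region\\ by Greedy Covering}
We now state and prove the theorem of \cite{mkz}.

\begin{theorem}\label{thm:main}
The relevance-complexity region is the closure of the set of tuples with nonnegative rates for which
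\begin{subequations}\label{eq:region}
\begin{align}
S_t&\ge\sum_{l=1}^t I(Y;U_l|U^{l-1})=I(Y;U^t),\quad\forall t,\label{eq:rate}\\
\Delta_t&\le I(X;U^t),\quad\forall t,
\end{align}
\end{subequations}
for some $U^T$ with $X-Y-U^T$.
\end{theorem}

\begin{remark}\label{rem:finite}
Restricting the $U_t$ to finite alphabets gives the same closure. Indeed, if each $U_l$ is quantized more and more finely, the right side of \eqref{eq:rate} never exceeds its original value, while $I(X;U^t)$ converges to its original value \cite{gray}. Also, replacing each $U_t$ by $U^t$ gives the equivalent form in \cite[Remark~1]{mkz}, where $X-Y-U_T-\dots-U_1$ and $\Delta_t\le I(X;U_t)$.
\end{remark}

The proof rests on the following lemma.

\begin{lemma}\label{lem:greedy}
Let $(Y,U)$ be any pair with $U$ finite-valued, let $K>0$, and let $M$ be a positive integer. Suppose that the sets $A(u)$ satisfy $p(u|y)\le Kp(u)$ for all $y\in A(u)$. Then some union $A$ of at most $M$ of these sets satisfies
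\[
\PP(Y\in A)\ge\PP(Y\in A(U))-K/M.
\]
\end{lemma}

\begin{proof}
Start from $A=\emptyset$. While some $u$ has $\PP(Y\in A(u)\setminus A)\ge1/M$, add $A(u)$ to $A$. This stops after at most $M$ steps, and then
\begin{align*}
\PP(Y\in A(U)\setminus A)
&=\sum_u\EE\big[p(u|Y)\,\mathbf 1\{Y\in A(u)\setminus A\}\big]\\
&\le\sum_u Kp(u)\,\frac1M=\frac KM.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with achievability. Fix $\epsilon>0$ and a finite-valued $U^T$ satisfying \eqref{eq:region}. Put $I_t=I(Y;U_t|U^{t-1})$, $J_t=I(X;U^t)$ and
\[
g_t(y,u^t)=\EE\Big[\log\frac{p(X|u^t)}{p(X)}\,\Big|\,Y=y\Big].
\]
The Markov chain gives $\EE g_t(Y,U^t)=J_t$. Let $(\bY,\bU^T)$ consist of $n$ independent copies of $(Y,U^T)$. Values of $\bU^T$ of probability zero are ignored.

\textbf{Step 1: Leaves.} For each $\bu^T$, let $A(\bu^T)$ be the set of $\by$ such that, for all $t\in[T]$,
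\begin{subequations}
\begin{align}
p(\bu_t|\by,\bu^{t-1})&\le2^{n(I_t+\epsilon)}\,p(\bu_t|\bu^{t-1}),\label{eq:ratio}\\
\frac1n\sum_{i=1}^n g_t(y_i,u^t_i)&\ge J_t-\epsilon.\label{eq:gain}
\end{align}
\end{subequations}
After taking logarithms in \eqref{eq:ratio}, each condition compares an average of i.i.d.\ integrable terms with its mean. By the weak law of large numbers, $\PP(\bY\in A(\bU^T))\to1$.

\textbf{Step 2: From leaves to root.} For $t=T,\dots,1$ and each $\bu^{t-1}$, apply Lemma~\ref{lem:greedy} to the sets $A(\bu^{t-1},\bu_t)$, under the law of $(\bY,\bU_t)$ given $\bU^{t-1}=\bu^{t-1}$, with
\[
K=2^{n(I_t+\epsilon)},\quad M=2^{b_t},\quad b_t=\lceil n(I_t+2\epsilon)\rceil .
\]
Call the resulting union $A(\bu^{t-1})$, and call the selected blocks $\bu_t$ the \emph{children} of $\bu^{t-1}$. The hypothesis of the lemma is \eqref{eq:ratio}. It holds on $A(\bu^t)$ because this set is a union of sets from Step~1 that share the prefix $\bu^t$. Averaging over $\bu^{t-1}$ gives
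\[
\PP(\bY\in A(\bU^{t-1}))\ge\PP(\bY\in A(\bU^t))-2^{-n\epsilon}.
\]
After $T$ such steps, the set $A$ of the empty prefix therefore satisfies $\PP(\bY\in A)\to1$.

\textbf{Step 3: The code.} If $\by\in A$, then $\by\in A(\bu_1)$ for a child $\bu_1$ of the empty prefix, $\by\in A(\bu_1,\bu_2)$ for a child $\bu_2$ of $\bu_1$, and so on down to $\by\in A(\bu^T)$. The encoder takes the first such child each time. It writes a $1$, followed by the indices of these children in $b_1,\dots,b_T$ bits. If $\by\notin A$, it writes a $0$. The string is padded with zeros, and $V_1,\dots,V_T$ are its consecutive pieces of lengths $\lfloor n(R_t+3\epsilon)\rfloor$. For $n\epsilon\ge3$, \eqref{eq:rate} gives
\[
1+\sum_{l=1}^t b_l\le\sum_{l=1}^t\lfloor n(R_l+3\epsilon)\rfloor,\quad\forall t,
\]
so $V^t$ reveals the first bit and, if that bit is $1$, also $\bu^t$.

If the first bit is $1$, decoder $t$ outputs $\hat X_{t,i}(x)=p(x|u^t_i)$. Given $\bY=\by$, the average in \eqref{eq:rel} is then the left side of \eqref{eq:gain}. Otherwise the decoder outputs the prior $p(x)$, and that average is zero. The relevance is thus at least $(J_t-\epsilon)\PP(\bY\in A)$, which tends to $J_t-\epsilon\ge\Delta_t-\epsilon$. Since $\epsilon$ is arbitrary, the tuple is achievable.

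For the converse, take any $(n,R_1,\dots,R_T)$ code. Let $Q$ be uniform on $[n]$ and independent of everything else. Put $(X,Y)=(X_Q,Y_Q)$ and $U_t=(V_t,Q)$. Since the source is memoryless, $X-Y-U^T$. We have
\[
nS_t\ge I(\bY;V^t)\overset{(a)}{\ge}\sum_{i=1}^n I(Y_i;V^t)\overset{(b)}{=}nI(Y;U^t),
\]
where (a) holds because the $Y_i$ are independent, and (b) because $Y_Q$ is independent of $Q$. The relevance of stage $t$ is
\[
\EE\log\frac{\hat X_{t,Q}(X)}{p(X)}\overset{(c)}{\le}\EE\log\frac{p(X|U^t)}{p(X)}=I(X;U^t),
\]
where (c) is Gibbs' inequality, as $\hat X_{t,Q}$ is a function of $U^t$. So the rates and relevances of every code satisfy \eqref{eq:region}, and every achievable tuple lies in the stated closure.
\end{proof}

\begin{remark}
For discrete $(X,Y)$ and unrestricted auxiliary alphabets, the closure can be dropped. Given a tuple in the closure, take finite-valued auxiliaries that satisfy \eqref{eq:region} within $1/k$, and let $W_t$ be the posterior of $X$ given $U^t$. It lies in the compact set $\{w\in[0,1]^{\mathcal X}:\sum_xw(x)\le1\}$. Along a subsequence of $k$, the law of $W^T$ given $Y=y$ converges weakly for every $y$, and the limits define a chain $X-Y-W^T$. Both $I(Y;W^t)$ and $\EE[-\log W_t(X)]$ are lower semicontinuous under weak convergence (see \cite{posner} for the former). In the limit, therefore, $I(Y;W^t)\le S_t$ and $H(X|W^t)\le\EE[-\log W_t(X)]\le H(X)-\Delta_t$, which is \eqref{eq:region}.
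\end{remark}

\section{Examples}
In both examples we exhibit a continuous nondecreasing function $F$ with two properties:
\begin{enumerate}
\item[(i)] $I(X;U)\le F(I(Y;U))$ for every finite-valued $U$ with $X-Y-U$;
\item[(ii)] there is a chain $X-Y-U_T-\dots-U_1$ with $I(Y;U_t)\le S_t$ and $I(X;U_t)=F(S_t)$ for all $t$.
\end{enumerate}
By Theorem~\ref{thm:main} and Remark~\ref{rem:finite}, the region is then given by $\Delta_t\le F(S_t)$ for all $t$. The statements in \cite{mkz} describe its part with $0\le\Delta_1\le\dots\le\Delta_T$. There, (i) is obtained by quoting Mrs.\ Gerber's lemma \cite{wyner} and the entropy power inequality. These bounds are well known, and we include short derivations for completeness.

\subsection{Binary Example}
Let $Y$ be a uniform bit, and let $X$ be obtained by flipping $Y$, independently of its value, with probability $q\in[0,1/2]$.

\begin{proposition}
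In the binary case, a tuple is achievable if and only if
\[
\Delta_t\le1-h_2\big(h_2^{-1}(\max\{1-S_t,0\})\star q\big),\quad\forall t.
\]
\end{proposition}

\begin{proof}
Denote the right side by $F(S_t)$. Write the bits as signs $\pm1$, and put $\rho=1-2q$ and $c(m)=1-h_2(\frac{1-m}2)$ for $m\in[0,1]$. Then $F(c(m))=c(\rho m)$ and $c'(m)=\artanh(m)/\ln2$. Hence the slope of $F$ at $c(\tanh\theta)$ is $\rho\,k(\theta)/\theta$, where
\[
k(\theta)=\artanh(\rho\tanh\theta),\quad k'(\theta)=\frac{\rho}{1+(1-\rho^2)\sinh^2\theta}.
\]
As $k(0)=0$ and $k'$ is nonincreasing for $\theta>0$, so is $k(\theta)/\theta$. Thus $F$ is concave on $[0,1]$. Let $m=|\EE[Y|U]|$. Since $\EE[X|U]=\rho\,\EE[Y|U]$, Jensen's inequality gives (i):
\[
I(X;U)=\EE F(c(m))\le F(\EE c(m))=F(I(Y;U)).
\]

For (ii), define $a_t$ by $c(a_t)=\min\{S_t,1\}$, and set $a_{T+1}=1$ and $U_{T+1}=Y$. Let $U_t=U_{t+1}Z_t$, where the $Z_t$ are signs with means $a_t/a_{t+1}$, independent of each other and of $(X,Y)$. Here $0/0=0$. Then $I(Y;U_t)=c(a_t)$ and $I(X;U_t)=c(\rho a_t)=F(S_t)$.
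\end{proof}

\subsection{Scalar Gaussian Example}
Let $Y=X+W$, with $X\sim\mathcal N(0,\sigma_x^2)$ and $W\sim\mathcal N(0,\sigma_w^2)$ independent, and put $\snr=\sigma_x^2/\sigma_w^2$. We use the following identity of Guo, Shamai and Verd\'u \cite[Theorem~1]{gsv}. If $B$ has finite variance and $Z\sim\mathcal N(0,1)$ is independent of $B$, then
\begin{equation}\label{eq:immse}
\frac{d}{ds}I(B;\sqrt s\,B+Z)=\frac{\log e}{2}\,\mmse(B\,|\,\sqrt s\,B+Z),
\end{equation}
where $\mmse(B|C)=\EE(B-\EE[B|C])^2$.

\begin{proposition}
In the Gaussian case, a tuple is achievable if and only if
\[
\Delta_t\le\frac12\log\frac{1+\snr}{1+2^{-2S_t}\snr},\quad\forall t.
\]
\end{proposition}

\begin{proof}
Denote the right side by $F(S_t)$. After rescaling $X$ and $Y$, we have $Y\sim\mathcal N(0,1)$ and $X=X_{\snr}$, where $X_s=\sqrt s\,Y+Z$ and $Z\sim\mathcal N(0,1)$ is independent of $(Y,U)$. For (i) we follow the estimation approach to entropy power inequalities \cite{gsv2}. Put $r=I(Y;U)$ and $f(s)=I(Y;X_s|U)$. Then
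\begin{align*}
\frac{d}{ds}2^{2f(s)}&\overset{(a)}{=}2^{2f(s)}\mmse(Y|X_s,U)\\
&\overset{(b)}{\ge}2^{2f(s)}\,2^{-2I(Y;X_s,U)}=2^{-2r},
\end{align*}
where (a) is \eqref{eq:immse} applied given each value of $U$, and (b) holds because the Gaussian law has the largest entropy for a given variance. Since $f(0)=0$, we get $2^{2f(\snr)}\ge1+2^{-2r}\snr$. Therefore $I(X;U)=I(X;Y)-f(\snr)\le F(r)$.

For (ii), put $a_t=(1-2^{-2S_t})^{1/2}$, $a_{T+1}=1$ and $\lambda_t=a_t/a_{t+1}$, again with $0/0=0$. Starting from $U_{T+1}=Y$, let $U_t=\lambda_tU_{t+1}+(1-\lambda_t^2)^{1/2}Z_t$, with fresh independent $Z_t\sim\mathcal N(0,1)$. The squared correlation of $U_t$ is $a_t^2$ with $Y$ and $a_t^2\,\snr/(1+\snr)$ with $X$. Hence $I(Y;U_t)=S_t$ and $I(X;U_t)=F(S_t)$.
\end{proof}

\end{document}
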